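# A Short Proof of the Tight Generalization Bound for Noiseless Inverse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fatemi, Maskan, Sra and Mohajerin Esfahani showed that the incenter estimator of inverse optimization, trained on $T$ noiseless demonstrations in dimension $d$, has mismatch probability above $\varepsilon$ with probability at most $\mathbb P(\mathrm{Bin}(T,\varepsilon)<d)$. Their argument applies the Campi–Garatti scenario theorem, which contains all of the difficulty. We prove the same bound from first principles in about a page. We relax each constraint by an independent uniform number. A Lipschitz image of $\mathbb R^d$ has no volume in $\mathbb R^{d+1}$, so at most $d$ relaxed constraints are active at any point. Exchangeability then gives the binomial tail, and the relaxation is removed by a limit. The proof needs no Helly-type theorem, no theory of support constraints and no nondegeneracy hypothesis. It also yields the set-level bound and its tightness.

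## 1 Introduction

An expert observes a context $s\sim\mathbb P_{\mathcal S}$ and maximizes a linear score over the feasible actions $\mathbb A(s)$. For a feature map $\psi$ and a parameter $\theta\in\mathbb R^d$, write
$$
\mathcal A_\theta(s):=\operatorname*{argmax}_{a\in\mathbb A(s)}\ \langle\theta,\psi(s,a)\rangle .
$$
The expert uses an unknown $\theta^\star\neq0$ and has a unique best action $a^\star(s)$ in every context. In noiseless *inverse optimization* (IO), a learner receives $D_T=\{(s_t,a^\star(s_t))\}_{t=1}^T$ with i.i.d. contexts and returns an estimate $\hat\theta$. We measure its error by
$$
\begin{aligned}
&\text{set-level mismatch:} &&\mathbb P_{\mathcal S}\big(a^\star(s)\notin\mathcal A_{\hat\theta}(s)\big),\\
&\text{action-level mismatch:} &&\mathbb P_{\mathcal S}\big(\mathcal A_{\hat\theta}(s)\neq\{a^\star(s)\}\big).
\end{aligned}
$$
The second quantity counts ties as errors, so it bounds the error of every tie-breaking rule.

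The main theorem of Fatemi et al. (2026, Theorem 2.2) controls the action-level mismatch of the incenter estimator through the binomial tail
$$
\Phi_d(T,\varepsilon):=\mathbb P\big(\mathrm{Bin}(T,\varepsilon)<d\big)=\sum_{i=0}^{d-1}\binom Ti\varepsilon^i(1-\varepsilon)^{T-i}.
$$
They recognize the estimator as the solution of a convex scenario program and apply the theorem of Campi and Garatti (2008). A simpler proof must therefore replace that theorem, including its treatment of degenerate programs, which arise naturally in IO (Example 1). Our contributions are as follows.

(i) **A short proof of the action-level bound.** We prove the theorem with the same estimator and the same tail (Theorem 2.2). Beyond elementary convexity, the proof uses only Fubini's theorem, Fatou's lemma and the Weierstrass approximation theorem. All of it is in Section 2.3.

(ii) **Fewer hypotheses.** Nothing is assumed about the estimator at sample sizes other than $T$. The bound also holds in a joint form when the estimator fails to exist with positive probability.

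(iii) **The set-level bound and its tightness.** The same argument proves the other two results that Fatemi et al. derive directly from the scenario theorem (Proposition 2.1 and Theorem 3.1).

### 1.1 Related work

**The scenario theorem.** Calafiore and Campi (2005) showed by a Helly-type argument that a feasible convex program in $\mathbb R^d$ has at most $d$ *support constraints*, meaning constraints whose removal changes the solution. Campi and Garatti (2008) build on this in three stages. They first solve a moment problem for programs with exactly $d$ support constraints. They then pass from solutions to "ball solutions" to handle programs with fewer. Finally, they remove degeneracy by randomly translating the constraint sets and letting the translations shrink, under a nonempty-interior assumption. Our plan of perturbing, computing moments and taking a limit is theirs.

**Nondegenerate programs.** Short proofs are known when one distinguished subset of the sample determines the solution. Calafiore (2010) enlarges small support sets by ranking the constraints. Carè et al. (2015) obtain exact laws for ranked costs in min–max programs. Calafiore (2026a) derives the moments directly from exchangeability and pads the distinguished subset with independent marks. Steps 2 and 3 of our Lemma 2.3 adapt these ideas.

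**Degenerate programs.** Stable compression gives the rate $\mathcal O((d+\log(1/\beta))/T)$ at confidence $1-\beta$ (Bousquet et al., 2020), but not the tail $\Phi_d$. Calafiore (2026b) proves the weaker bound $\Phi_{d+1}$ for LP-type rules determined by at most $d$ observations, and shows that $\Phi_d$ can fail for such rules. Thus the combinatorial conclusion of Helly's theorem does not suffice for the result we want. According to that paper, Zhang and Yang removed the interior assumption from the convex scenario theorem. We know their work only through this account, so we cannot compare proofs, and we claim no priority for removing the assumption.

**Generic perturbations.** Perturbing right-hand sides to remove degeneracy is classical in linear programming (Charnes, 1952) and, through Sard's theorem, in smooth optimization (Spingarn and Rockafellar, 1979). Our observation is that the crudest version of this idea, a volume count, supplies all the geometry that the scenario theorem needs. The count holds at every parameter at once, so it requires no analysis of how the optimizer depends on the noise. Table 1 compares the arguments.

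| Task | Campi and Garatti (2008) | Calafiore (2026a) | This paper |
|---|---|---|---|
| At most $d$ constraints matter | Support-constraint theorem | Hypothesis | Scalar noise and a volume count |
| Degeneracy | Random translations of the sets | Excluded by hypothesis | The same noise and count |
| Fewer than $d$ constraints matter | Ball solutions | Auxiliary marks | The same noise, used as marks |
| Binomial tail | Moments, then integration | Moments | Moments |

*Table 1: Ingredients of three proofs of the bound $\Phi_d$.*

### 1.2 Problem terminology

Write $[n]=\{1,\dots,n\}$ and $\delta(s,a):=\psi(s,a)-\psi(s,a^\star(s))$. For $a\ne a^\star(s)$ we have $\langle\theta^\star,\delta(s,a)\rangle<0$, and hence $\delta(s,a)\neq0$. For a fixed norm $\|\cdot\|$, define the *margin*
$$
m(\theta,s):=\inf_{a\in\mathbb A(s)\setminus\{a^\star(s)\}}\frac{-\langle\theta,\delta(s,a)\rangle}{\|\delta(s,a)\|},
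$$
with $m(\cdot,s):=1$ if $a^\star(s)$ is the only feasible action. The infimum is over linear forms whose coefficient vectors have norm one. The following facts are immediate.

- **(M1)** The function $m(\cdot,s)$ is finite, concave and Lipschitz.
- **(M2)** $m(\lambda\theta^\star,s)\ge0$ for all $\lambda>0$.
- **(M3)** $m(\theta,s)\ge0$ if and only if $a^\star(s)\in\mathcal A_\theta(s)$. If $m(\theta,s)>0$, then $\mathcal A_\theta(s)=\{a^\star(s)\}$.

Let $J:\mathbb R^d\to\mathbb R$ be convex, and let $\Theta\subseteq\mathbb R^d$ be a closed convex set containing $\theta^\star$. The two estimators of Fatemi et al. can be written as
$$
\hat\theta_T^{\rm sub}:=\operatorname*{argmin}_{\theta\in\Theta}\ J(\theta)\quad\text{s.t.}\quad m(\theta,s_t)\ge0,\quad t\in[T], \tag{1}
$$
$$
\hat\theta_T^{\rm in}:=\operatorname*{argmin}_{\theta\in\mathbb R^d}\ J(\theta)\quad\text{s.t.}\quad m(\theta,s_t)\ge1,\quad t\in[T]. \tag{2}
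$$
The constraints in (2) say exactly that $\langle\theta,\delta(s_t,a)\rangle+\|\delta(s_t,a)\|\le0$ for all $a\in\mathbb A(s_t)$. This *incenter* formulation originates with Zattoni Scroccaro et al. (2025). As usual, we take $m(\theta,\cdot)$ and the events in our statements to be measurable (see also Appendix A.2).

For $\beta\in(0,1)$ and $\varepsilon\in(0,1]$, let $N(\varepsilon,\beta):=\min\{n:\Phi_d(n,\varepsilon)\le\beta\}$. The tail $\Phi_d(n,\varepsilon)$ is nonincreasing in $n$ and equals one for $n<d$. Therefore
$$
T\ge N(\varepsilon,\beta)\quad\Longrightarrow\quad T\ge d\ \text{ and }\ \Phi_d(T,\varepsilon)\le\beta. \tag{3}
$$

## 2 Generalization Guarantees

We first state the two upper bounds and then prove the action-level bound, which is the main result.

### 2.1 Set-level mismatch upper bound

**Proposition 2.1 (Set-level mismatch).** *Let the affine hull of $\Theta$ have dimension $k\ge1$. Let $T\ge k$, and suppose that (1) has a unique optimizer almost surely. Then, for every $\varepsilon\in(0,1]$,*
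$$
\mathbb P_{D_T}\Big(\mathbb P_{\mathcal S}\big(a^\star(s)\notin\mathcal A_{\hat\theta_T^{\rm sub}}(s)\big)>\varepsilon\Big)\le\Phi_k(T,\varepsilon)\le\Phi_d(T,\varepsilon).
$$

Together with (3), this recovers Proposition 2.1 of Fatemi et al. The proof is a minor variant of the one in Section 2.3 and appears in Appendix A.1.

For an explicit rate, apply Markov's inequality to $e^{-\mathrm{Bin}(T,\varepsilon)}$ to get $\Phi_d(T,\varepsilon)\le e^{d}(1-\varepsilon/2)^T\le e^{d-T\varepsilon/2}$. Thus $\varepsilon=2(d+\log(1/\beta))/T$ satisfies $T\ge N(\varepsilon,\beta)$ whenever it is at most one.

### 2.2 Action-level mismatch upper bound

**Theorem 2.2 (Action-level mismatch).** *Let $E_T$ be the event that (2) has exactly one optimizer. For every $T\ge d$ and $\varepsilon\in(0,1]$,*
$$
\mathbb P_{D_T}\Big(E_T\ \text{ and }\ \mathbb P_{\mathcal S}\big(\mathcal A_{\hat\theta_T^{\rm in}}(s)\ne\{a^\star(s)\}\big)>\varepsilon\Big)\le\Phi_d(T,\varepsilon). \tag{4}
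$$
*In particular, if $E_T$ holds almost surely and $T\ge N(\varepsilon,\beta)$, then with probability at least $1-\beta$,*
$$
\mathbb P_{\mathcal S}\big(\mathcal A_{\hat\theta_T^{\rm in}}(s)=\{a^\star(s)\}\big)\ge1-\varepsilon .
$$

The second assertion contains Theorem 2.2 of Fatemi et al., whose hypotheses give $\mathbb P(E_T)=1$. They assume that the consistency set $\mathcal C_T=\{\theta:m(\theta,s_t)\ge0,\ t\in[T]\}$ has nonempty interior almost surely. This makes (2) feasible: if $\mathcal C_T$ contains the dual-norm ball of radius $r$ about $\theta$, then $\theta/r$ satisfies the constraints. They also choose $J$ so that the optimizer exists and is unique, for instance by taking it coercive and strictly convex.

The next example shows why results for nondegenerate programs do not apply directly.

**Example 1 (A degenerate incenter).** Take $d=3$, $\mathbb A(s)=\{0,1\}$, $\psi(s,a)=as$, $\theta^\star=(0,0,1)$, the Euclidean norm and $J(\theta)=\|\theta\|_2^2$. Let $s$ be uniform on the four vectors $(\pm1,0,1)/\sqrt2$ and $(0,\pm1,1)/\sqrt2$. Then $m(\theta,s)=\langle\theta,s\rangle$. Once all four contexts have appeared, $\hat\theta_T^{\rm in}=(0,0,\sqrt2)$ and all $T$ constraints are active. Either opposite pair of contexts determines this solution, so there are no support constraints at all.

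### 2.3 Proof of the action-level bound

We first treat programs whose constraints have random right-hand sides.

**Lemma 2.3 (Random levels).** *Let $K\subseteq\mathbb R^d$ be closed and convex, let $f:\mathbb R^d\to\mathbb R$ be strictly convex and coercive, and let $g(\cdot,s):\mathbb R^d\to\mathbb R$ be convex and Lipschitz for each $s$. Let $z=(s,u)$ and $z_t=(s_t,u_t)$, $t\geq1$, be independent with law $\mathbb P_{\mathcal S}\otimes\mathrm{Unif}(0,1)$. Fix $\eta>0$, and suppose that for every $n$ the program*
$$
\theta_n:=\operatorname*{argmin}_{\theta\in K}\ f(\theta)\quad\text{s.t.}\quad g(\theta,s_t)\le\eta u_t,\quad t\in[n], \tag{5}
$$
*is almost surely feasible. Then, for $T\ge d$ and $\varepsilon\in(0,1]$,*
$$
\mathbb P\Big(\mathbb P_z\big(g(\theta_T,s)>\eta u\big)>\varepsilon\Big)\le\Phi_d(T,\varepsilon).
$$

*Proof.* **Step 1: at most $d$ constraints are active at any point.** Condition on the contexts and fix $d+1$ distinct indices $t_0,\dots,t_d$. The Lipschitz map
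$$
\theta\mapsto\big(g(\theta,s_{t_0}),\dots,g(\theta,s_{t_d})\big)
$$
from $\mathbb R^d$ to $\mathbb R^{d+1}$ has an image of volume zero. Indeed, cutting a unit cube into $q^d$ equal cubes covers its image by $q^d$ balls of radius $O(1/q)$, whose total volume is $O(1/q)$. The vector $(\eta u_{t_0},\dots,\eta u_{t_d})$ has a density, so it almost surely misses this image.

There are countably many choices of indices. Hence, almost surely, no $\theta$ satisfies more than $d$ of the equations $g(\theta,s_t)=\eta u_t$. The $u_t$ are also almost surely distinct. We work on this event.

**Step 2: select exactly $d$ constraints.** Define the *key* of $z=(s,u)$ at $\theta$ by
$$
\kappa(\theta,z):=u\cdot\mathbf 1\{g(\theta,s)<\eta u\}.
$$
A key is positive exactly when its constraint holds strictly. Let $n\ge T$. Since $\theta_n$ is feasible, Step 1 shows that at most $d$ of the keys $\kappa(\theta_n,z_t)$, $t\in[n]$, are zero. The remaining keys are distinct. So if $\tau_n$ denotes the $d$-th smallest key, the set
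$$
I_n:=\{t\in[n]:\kappa(\theta_n,z_t)\le\tau_n\}
$$
has exactly $d$ elements. We claim that
$$
I_n\subseteq[T]\quad\Longleftrightarrow\quad\kappa(\theta_T,z_t)>\tau_T\ \text{ for all }T<t\le n. \tag{6}
$$
Each side implies $\theta_n=\theta_T$:

- If the left side holds, constraints $T+1,\dots,n$ hold strictly at $\theta_n$. Then $\theta_n$ is a local minimizer of the program with $T$ constraints, and by convexity it is the global one.
- If the right side holds, $\theta_T$ satisfies the added constraints, so it remains optimal.

Once $\theta_n=\theta_T$, both sides say that the $d$ smallest of the same $n$ keys occur among the first $T$. This proves (6).

**Step 3: use symmetry.** Let $W:=\mathbb P_z(\kappa(\theta_T,z)\le\tau_T)$, which is a function of $z_1,\dots,z_T$. Violated constraints have key zero, so
$$
\mathbb P_z\big(g(\theta_T,s)>\eta u\big)\le W .
$$
Given $z_1,\dots,z_T$, the right side of (6) has probability $(1-W)^{n-T}$. By exchangeability, $I_n$ is uniform over the $d$-element subsets of $[n]$. Therefore
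$$
\mathbb E\,(1-W)^{n-T}=\binom Td\Big/\binom nd\qquad\text{for all }n\ge T. \tag{7}
$$
By the Weierstrass theorem, a law on $[0,1]$ is determined by its moments. So the law of $W$ does not depend on $g$, and we may compute it for $g\equiv0$. In that case $\kappa(\theta,z)=u$, and $W=\tau_T$ is the $d$-th smallest of $u_1,\dots,u_T$. It exceeds $\varepsilon$ exactly when fewer than $d$ of these numbers are at most $\varepsilon$. Hence $\mathbb P(W>\varepsilon)=\Phi_d(T,\varepsilon)$. ∎

It remains to let the noise vanish.

*Proof of Theorem 2.2.* For $\eta=1,\frac12,\frac13,\dots$, apply Lemma 2.3, always with the same variables $z_t$, to $K=\mathbb R^d$ and
$$
f_\eta(\theta):=J(\theta)+\eta\|\theta\|_2^2,\qquad g_\eta(\theta,s):=1-m(\theta,s)-\eta^2\langle\theta^\star,\theta\rangle .
$$
The function $f_\eta$ is strongly convex, and $g_\eta(\cdot,s)$ is convex and Lipschitz by (M1). By (M2), the point $\theta^\star/(\eta\|\theta^\star\|_2)^2$ satisfies every constraint, so the lemma applies. Let $\theta^\eta$ be the solution of (5) with $n=T$, and put $V_\eta:=\mathbb P_z(g_\eta(\theta^\eta,s)>\eta u)$.

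Fix an outcome in $E_T$ and write $\hat\theta=\hat\theta_T^{\rm in}$. We claim that $\theta^\eta\to\hat\theta$. For all small $\eta$,
$$
g_\eta(\hat\theta,s_t)\le-\eta^2\langle\theta^\star,\hat\theta\rangle\le\eta u_t,\qquad t\in[T],
$$
so $\hat\theta$ is feasible for the program that defines $\theta^\eta$. By convexity, every point $x$ of the segment $[\hat\theta,\theta^\eta]$ then satisfies
$$
f_\eta(x)\le f_\eta(\hat\theta)\qquad\text{and}\qquad g_\eta(x,s_t)\le\eta,\quad t\in[T]. \tag{8}
$$
Suppose that $\|\theta^\eta-\hat\theta\|_2\ge r>0$ along a subsequence. Take the point of each segment at distance $r$ from $\hat\theta$, and let $\bar x$ be a cluster point of these points. Passing to the limit in (8) gives $J(\bar x)\le J(\hat\theta)$ and $m(\bar x,s_t)\ge1$ for all $t\in[T]$. So $\bar x\ne\hat\theta$ is a second optimizer of (2), a contradiction. This proves the claim.

Now let $V:=\mathbb P_{\mathcal S}(m(\hat\theta,s)<1)$, which is at least the action-level mismatch by (M3). For each $(s,u)$ with $m(\hat\theta,s)<1$, the claim gives
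$$
g_\eta(\theta^\eta,s)-\eta u\ \longrightarrow\ 1-m(\hat\theta,s)>0 .
$$
By Fatou's lemma, $V\le\liminf_\eta V_\eta$ on $E_T$. Thus, on $E_T\cap\{V>\varepsilon\}$, we have $V_\eta>\varepsilon$ for all small $\eta$. A second application of Fatou's lemma gives
$$
\mathbb P\big(E_T\cap\{V>\varepsilon\}\big)\le\liminf_{\eta\to0}\mathbb P(V_\eta>\varepsilon)\le\Phi_d(T,\varepsilon).
$$
This proves (4), and the second assertion follows from (3). ∎

**Example 1 after relaxation.** Number the four contexts so that $s_1+s_2=s_3+s_4$. Their relaxed constraints can all be active only if $u_1+u_2=u_3+u_4$, which has probability zero. Step 1 is the nonlinear form of this observation.

## 3 Tightness of the Guarantees

If exactly as many constraints are active as there are variables, no noise or padding is needed, and the argument gives an equality. We apply this to the instance constructed by Fatemi et al. (2026, Theorem 3.2). Their $d$ in that theorem is the dimension $k$ of the parameter domain.

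Let $\Theta=\{(1,x):x\in\mathbb R^k\}$, $\theta^\star=(1,0)$, $\mathbb A(s)=[-1,1]$ and $\psi(s,a)=(a-2|a|,\ as)$. Let the law of $s\in\mathbb R^k$ give mass zero to every affine hyperplane. Any density on $\mathbb R^k$ qualifies, as does any density on the unit sphere when $k\ge2$.

**Theorem 3.1 (Tightness of set-level mismatch).** *In this instance, let $J$ be a strictly monotone function of an affine form that is nonconstant on $\Theta$. Then, for all $T\ge k$ and $\varepsilon\in(0,1]$,*
$$
\mathbb P_{D_T}\Big(\mathbb P_{\mathcal S}\big(a^\star(s)\notin\mathcal A_{\hat\theta_T^{\rm sub}}(s)\big)>\varepsilon\Big)=\Phi_k(T,\varepsilon).
$$

*Proof.* The expert always plays $0$, and $0\in\mathcal A_{(1,x)}(s)$ exactly when $-3\le\langle s,x\rangle\le1$. So (1) minimizes a linear form $\langle c,x\rangle$, with $c\ne0$, over an intersection of such strips. Almost surely, any $k$ of the vectors $c,s_1,s_2,\dots$ are linearly independent. For $n\ge k$ samples, the feasible set is then compact, and it contains $0$.

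At an optimizer, $c$ lies in the span of the active $s_t$, since otherwise a small move orthogonal to them lowers the cost. Hence at least $k$ constraints are active. This leaves finitely many candidate points, so the convex set of optimizers is a single point $x_n$.

A point determined by $k$ given equations of the form $\langle s_t,x\rangle=1$ or $\langle s_t,x\rangle=-3$ is nonzero and independent of the other contexts. Almost surely, no further constraint is active there. So the active set $I_n$ at $x_n$ has exactly $k$ elements.

As in Step 2 of Lemma 2.3, $I_n\subseteq[T]$ if and only if constraints $T+1,\dots,n$ hold strictly at $x_T$. Exchangeability then gives (7), with $k$ in place of $d$, for
$$
W:=\mathbb P_{\mathcal S}\big(\langle s,x_T\rangle\notin(-3,1)\big).
$$
By Step 3, these moments force $\mathbb P(W>\varepsilon)=\Phi_k(T,\varepsilon)$. Since hyperplanes have mass zero, $W$ is the set-level mismatch. ∎

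## 4 Limitations and Concluding Remarks

One uniform variable per demonstration does three jobs in our proof. It bounds the number of active constraints, removes degeneracy, and decides which inactive constraints complete the selected set.

**Scope.** The bounds are those of Fatemi et al. and, for general convex programs, of Campi and Garatti. Our contribution is the proof, together with the joint form (4). Fatemi et al. deduce their regret upper bounds from the action-level theorem, and those deductions are unchanged. We do not revisit their minimax lower bound or their algorithm.

**Exact optimizers.** The equivalence (6) relies on the solution staying fixed when inactive constraints are deleted. Iterative methods that stop early need not have this property, so the argument does not cover them.

## A Remaining Proofs

### A.1 Proof of Proposition 2.1

We prove a general statement. Let $K\subseteq\mathbb R^k$ be closed and convex, let $J:\mathbb R^k\to\mathbb R$ be convex, and let each $g(\cdot,s)$ be convex and Lipschitz. Suppose that the program
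$$
\min_{\theta\in K}J(\theta)\quad\text{s.t.}\quad g(\theta,s_t)\le0,\quad t\in[n],
$$
is almost surely feasible for every $n$, and almost surely has a unique optimizer $\hat\theta$ for $n=T\ge k$. Then
$$
\mathbb P\Big(\mathbb P_{\mathcal S}\big(g(\hat\theta,s)>0\big)>\varepsilon\Big)\le\Phi_k(T,\varepsilon). \tag{9}
$$

To see this, repeat the proof of Theorem 2.2 on $K$ with $g_\eta=g$. The programs (5) are feasible because they relax feasible programs, and $\hat\theta$ satisfies the first $T$ relaxed constraints. Thus (8) holds. The cluster point $\bar x$ lies in $K$, and uniqueness gives $\theta^\eta\to\hat\theta$ as before. If $g(\hat\theta,s)>0$, then $g(\theta^\eta,s)>\eta u$ for all small $\eta$. The two applications of Fatou's lemma give (9).

For Proposition 2.1, identify the affine hull of $\Theta$ with $\mathbb R^k$, and take $K=\Theta$ and $g=-m$. The point $\theta^\star$ is always feasible. By (M3), $g(\theta,s)>0$ exactly when $a^\star(s)\notin\mathcal A_\theta(s)$, so (9) is the required bound. ∎

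Taking $g(\theta,s)=\operatorname{dist}(\theta,X_s)$ in (9), for nonempty closed convex sets $X_s$, gives the general Campi–Garatti inequality.

### A.2 Measurability of the auxiliary optimizers

The optimizers in (5) are measurable whenever each $g(\theta,\cdot)$ is. Fix a dense sequence in $K$. Let $x_j$ be its first term that comes within $1/j$ of the infimum over $K$ of
$$
f+j\sum_{t\le n}\big(g(\cdot,s_t)-\eta u_t\big)_+ .
$$
By continuity, this infimum can be taken over the sequence, so $x_j$ is measurable. The penalized value at $x_j$ is at most $f(\theta_n)+1/j$. By coercivity the $x_j$ are bounded, and every cluster point is feasible and optimal for (5). Hence $x_j\to\theta_n$, and $\theta_n$ is measurable. ∎
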